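# A Berry–Esseen bound in the invariance principle for statistics of fixed order and high rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb T$ be a statistic of independent observations whose Hoeffding decomposition stops at order $d$. Neither symmetry nor equality of distributions is assumed. We prove that the Kolmogorov distance between $\mathbb T$ and the Gaussian chaos with the same kernels is at most $c(d)\,\beta/\eta^3$. Here $\beta$ is the sum of the third absolute moments of the first differences of $\mathbb T$. The number $\eta$, assumed positive, is the $L^2$-distance from the kernel of order $d$ to the sums of $r_d$ products of kernels of lower order, where $r_d$ depends only on $d$. For $d=1$ this is the Berry–Esseen theorem. A bound for the concentration function follows. We apply the result to weighted U-statistics with a degenerate kernel of high rank, to statistics whose highest component is close to normal, and to Edgeworth expansions for completely degenerate statistics.

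*Key words and phrases:* Berry–Esseen bound, concentration function, invariance principle, non-i.i.d. sampling, degenerate U-statistics, Gaussian chaos, partition rank.

*A.M.S. classification (2020):* 60F05, 62E20, 60E15.

## 1 Introduction and results

Throughout, $X_1,\dots,X_n$ are independent elements of a measurable space $\mathcal X$, with possibly different laws $P_1,\dots,P_n$. We put $N:=\{1,\dots,n\}$. A square integrable real statistic $\mathbb T=\mathbb T(X_1,\dots,X_n)$ has the Hoeffding decomposition

$$\mathbb T=\sum_{A\subset N}T_A=\sum_{k\ge0}\mathbb T_k,\qquad \mathbb T_k:=\sum_{|A|=k}T_A, \tag{1}$$

where $T_A$ depends only on the $X_j$ with $j\in A$ and has mean zero in each of them. We say that $\mathbb T$ has *order at most $d$* if $\mathbb T_k=0$ for $k>d$. With $\mathbb E_j$ denoting integration over $X_j$, let

$$D_j\mathbb T:=\mathbb T-\mathbb E_j\mathbb T,\qquad \beta:=\sum_{j=1}^n\mathbb E|D_j\mathbb T|^3,\qquad Q(\mathbb T,\lambda):=\sup_x\mathbb P(x\le\mathbb T\le x+\lambda).$$

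Alberink and Bentkus (1999) asked for a distribution theory that uses neither symmetry nor identical distributions, and whose error bounds are sums over the observations. They proved that

$$Q(\mathbb T,\lambda)\le c\max\Big\{\lambda/s,\ s^{-3}\sum_j\mathbb E|T_{\{j\}}|^3,\ \Delta^2/s^2\Big\}, \tag{2}$$

where $s^2=\operatorname{var}\mathbb T_1$ and $\Delta^2=\sum_{j<k}\mathbb E|D_jD_k\mathbb T|^2$. This bound is useful when the linear part $\mathbb T_1$ dominates. The same holds for the Berry–Esseen bounds of Van Zwet (1984), Chen and Shao (2007), Bentkus, Jing and Zhou (2009) and Jing, Liu, Wang and Zhou (2026).

Without a dominant linear part, the natural approximation to $\mathbb T$ is a Gaussian chaos. Let $H_j$ be the space of mean zero functions in $L^2(P_j)$, and let $\gamma_1,\dots,\gamma_n$ be independent isonormal Gaussian processes on $H_1,\dots,H_n$. The map $\prod_{j\in A}h_j(X_j)\mapsto\prod_{j\in A}\gamma_j(h_j)$, for $h_j\in H_j$, extends to a linear isometry. We denote the image of $\mathbb T$ by $\mathbb G$, and put

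$$\delta:=\sup_x|\mathbb P(\mathbb T\le x)-\mathbb P(\mathbb G\le x)|.$$

Bounds for $\delta$ are known as invariance principles: see Rotar' (1979), Mossel, O'Donnell and Oleszkiewicz (2010) and Huang, Austern and Orbanz (2024). For statistics of order at most $d$ and variance 1, Lindeberg's method and the inequality of Carbery and Wright (2001) give $\delta\le c(d)\beta^{1/(3d+1)}$. Without further assumptions the exponent must be of order $1/d$.

Much better rates are known for $d=2$ under conditions on the eigenvalues: see Götze (1979) and Bentkus and Götze (1999) for U-statistics of i.i.d. samples, and Götze and Tikhomirov (2002) for quadratic forms. For polynomials of any degree in random signs, Kane (2017) obtained an exponent independent of $d$, though short of the Berry–Esseen rate, assuming a suitably regular decomposition. For completely degenerate statistics, Döbler (2023) bounded the distance to the normal law in the theorem of De Jong (1990), in terms of the square roots of the fourth cumulant and of the largest influence.

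We show that the Berry–Esseen theorem, in its additive form, holds for every order $d$, once the standard deviation is replaced by a distance to kernels of low rank. The results are stated next and proved in Section 2. Applications and examples are in Section 3.

Consider square integrable functions of $d$ variables on a product of measure spaces. A *product* is a function $a(x_i:i\in J)\,b(x_i:i\notin J)$, where $J$ is a non-empty proper subset of $\{1,\dots,d\}$. We define

$$\eta_r(g):=\inf\{\|g-g'\|:\ g'\text{ is a sum of at most } r\text{ products}\}, \tag{3}$$

with the $L^2$-norm. Different products may use different sets $J$. Thus $\eta_r(g)$ is the distance to the functions of *partition rank* at most $r$, in the terminology of Naslund (2020). The definition applies equally to arrays and to tensors over Hilbert spaces. For $d=1$ there are no products and $\eta_r(g)=\|g\|$. For $d=2$, the number $\eta_r(g)^2$ is the sum of the squares of all singular values except the $r$ largest. We fix

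$$r_d:=104\,d^3\,16^d.$$

We begin with the case of multilinear polynomials.

**Theorem 1.1.** *Suppose that the $X_j$ are real, with $\mathbb EX_j=0$, $\mathbb EX_j^2=1$ and $\mathbb E|X_j|^3\le b$. Let $\mathbb T=\sum_{|A|\le d}a_A\prod_{j\in A}X_j$, so that $\mathbb G$ is the same polynomial in independent standard normal variables. Let $a$ be the array on $N^d$ which equals $a_{\{j_1,\dots,j_d\}}$ for distinct indices and $0$ otherwise. If $\eta:=\eta_{r_d}(a)>0$, then*

$$\delta\le c(d)\,b^d\,\eta^{-3}\sum_{j=1}^n\Big(\sum_{A\ni j}a_A^2\Big)^{3/2}.$$

If $\operatorname{var}\mathbb T=1$ and all influences $\sum_{A\ni j}a_A^2$ are at most $v$, the last sum is at most $d\,v^{1/2}$. The bound of Mossel, O'Donnell and Oleszkiewicz, which needs no rank condition, has order $v^{1/(8d)}$.

In the general case, give $N\times\mathcal X$ the measure $\mu$ that equals $P_j$ on $\{j\}\times\mathcal X$. The *kernel of order $d$* is the function $f\in L^2(\mu^d)$ given by

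$$f\big((j_1,x_1),\dots,(j_d,x_d)\big):=T_{\{j_1,\dots,j_d\}}\ \text{ evaluated at }X_{j_1}=x_1,\dots,X_{j_d}=x_d$$

for distinct $j_1,\dots,j_d$, and by $0$ otherwise. Thus $\|f\|^2=d!\operatorname{var}\mathbb T_d$. Our main result is the following.

**Theorem 1.2.** *Suppose that $\mathbb T$ has order at most $d$ and that $\eta:=\eta_{r_d}(f)>0$. There is a constant $c(d)$, depending only on $d$, such that*

$$\delta\le c(d)\,\beta/\eta^3 \tag{4}$$

*and, for all $\lambda\ge0$,*

$$Q(\mathbb T,\lambda)\le c(d)\max\{\lambda/\eta,\ \beta/\eta^3\}. \tag{5}$$

No smoothness of the laws $P_j$ and no moments beyond the third are required. The components of lower order are arbitrary, and the ratio $\|f\|/\eta$ does not enter. Read backwards, (4) says that the Berry–Esseen rate can fail only if $f$ is close to a sum of $r_d$ products.

In Section 3.3 we show that the order of (4) is attained, and that for even $d$ one cannot replace $\eta$ by $\|f\|$. The value of $r_d$ is surely far too large. Note also that $\eta$ is computed from the highest component alone. When that component is negligible, (4) and (5) are weak, so they complement (2) and do not contain it.

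One ingredient of the proof concerns Gaussian polynomials only.

**Theorem 1.3.** *Let $F$ be a real polynomial of degree at most $d$, $d\ge2$, on a Euclidean space. Let $g$ be the tensor of its derivatives of order $d$, and let $G$ be a standard normal vector. If $k\ge1$ is an integer, $r=d\,4^dk$ and $\eta_r(g)>0$, then for $t\neq0$*

$$|\mathbb E\exp\{\mathrm itF(G)\}|\le c(d,k)\,|t\,\eta_r(g)|^{-k}.$$

Kane (2017) proved an inverse theorem of this kind for small values of $\nabla F(G)$, with the loss of a small power of the scale. Here there is no such loss, and $r$ is linear in $k$. Herry, Malicet and Poly (2024) proved decay of any given order for chaoses sufficiently close to normal.

Several tools are adapted from earlier work. Inequality (8) below is Weyl's differencing, as used by Götze (1979). Lemma 2.2 is a form of Kane's strong anticoncentration inequality. The repeated differentiation in Lemma 2.3 is a metric version of algebraic arguments of Cohen and Moshkovitz (2023) and Moshkovitz and Zhu (2022). Lemma 2.4 is the analogue of a fact about finite fields, see Lovett (2019). Random blocks, and conditioning on all but a small part of the sample, appear in Alberink and Bentkus (1999). The main new step consists of the recursions in Sections 2.4 and 2.5, which transfer the Gaussian decay to arbitrary observations.

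We write $e\{y\}:=\exp\{\mathrm iy\}$. The relation $a\ll b$ means $a\le cb$ with $c$ depending only on $d$, and further dependence is shown by subscripts. For a random vector $V$ we put $\tilde V:=V-V'$, where $V'$ is an independent copy.

## 2 Proofs of the Theorems

For $d=1$, Theorem 1.2 follows from the classical Berry–Esseen theorem. We therefore take $d\ge2$ and $\beta<\infty$.

### 2.1 Reduction to finite dimension

Choose increasing finite $\sigma$-algebras on $\mathcal X$ such that the conditional expectations of $\mathbb T$, given their $n$-fold products, converge to $\mathbb T$ in $L^2$. This conditioning commutes with the $D_j$, so it increases neither the order nor $\beta$. The corresponding $f$ and $\mathbb G$ converge in $L^2$, and $\eta_r$ is 1-Lipschitz. Both (4) and (5) pass to the limit. Hence we may assume that $H:=H_1\oplus\dots\oplus H_n$ has finite dimension.

If $f\in E^{\otimes d}$ for a closed subspace $E\subset L^2(\mu)$, then $\eta_r(f)$ may be computed within $E^{\otimes d}$, since the projection onto $E^{\otimes d}$ maps products to products. We use this with $E=H$, and regard tensors also as multilinear forms.

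Define $\xi_j\in H_j$ by $\langle h,\xi_j\rangle=h(X_j)$, and regard $\gamma_j$ as a standard normal vector in $H_j$, independent of the sample. Both vectors have mean zero and identity covariance. On $H$ consider the polynomial

$$\tau(z):=\sum_{|A|\le d}\Big\langle T_A,\bigotimes_{j\in A}z_j\Big\rangle,$$

and let $\tau_j$ be the sum of its terms with $j\in A$. Then $\mathbb T=\tau(\xi)$, $D_j\mathbb T=\tau_j(\xi)$ and $\mathbb G=\tau(\gamma)$. The derivative of $\tau$ of order $d$ is $f$. It vanishes when two of its arguments lie in the same $H_j$.

For a polynomial $F$ of degree at most $m$ in Gaussian variables, all $L^p$-norms with $1\le p<\infty$ are equivalent, with constants independent of the dimension (Janson (1997), Chapter 5). By the Paley–Zygmund inequality it follows that

$$\mathbb P\big(F^2\ge\tfrac12\mathbb EF^2\big)\ge c(m)>0. \tag{6}$$

A *mixed sample* is a vector $\zeta=(\zeta_1,\dots,\zeta_n)$ in which each $\zeta_j$ is either $\xi_j$ or $\gamma_j$. For every mixed sample,

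$$\mathbb E|\tau_j(\zeta)|^3\ll\mathbb E|D_j\mathbb T|^3. \tag{7}$$

Indeed, condition on the non-Gaussian coordinates. The conditional third moment is at most a constant times the power $3/2$ of the conditional second moment. The latter does not change when the $\gamma_l$ are replaced by the $\xi_l$, and Jensen's inequality gives (7).

Finally, let $F$ be a polynomial of degree at most $d$ whose derivative of order $d$ is $g$. For independent random vectors $V_1,\dots,V_d$ and fixed $z$,

$$|\mathbb E\,e\{F(z+V_1+\dots+V_d)\}|^{2^d}\le\mathbb E\,e\{g(\tilde V_1,\dots,\tilde V_d)\}. \tag{8}$$

To see this, apply the Cauchy–Schwarz inequality once for each $V_i$. The phase becomes the alternating sum of $F$ over the $2^d$ choices between $V_i$ and $V_i'$, and this sum equals $g(\tilde V_1,\dots,\tilde V_d)$.

### 2.2 Proof of Theorem 1.3

Matrices carry the Hilbert–Schmidt norm. A Gaussian matrix has independent standard normal entries.

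**Lemma 2.1.** *Let $M$ be a matrix of rank at least $l\ge1$. Let $\Xi$ and $\Omega$ be independent Gaussian matrices such that $\Xi M\Omega$ is $l\times l$, and put*

$$S(M):=M-M\Omega(\Xi M\Omega)^{-1}\Xi M.$$

*There are $c,C>0$, depending only on $l$, such that with probability at least $c$*

$$|\det\Xi M\Omega|\ge c\,\eta_l(M)^l\qquad\text{and}\qquad\|S(M)\|\le C\eta_l(M).$$

*Proof of Lemma 2.1.* Let $s_1\ge s_2\ge\dots$ be the singular values of $M$, and let $e_l$ be the $l$-th elementary symmetric function of their squares. Since $\eta_l(M)^2=\sum_{i>l}s_i^2$, we have

$$l!\,e_l\ge\eta_l(M)^{2l},\qquad e_{l+1}\le e_l\,\eta_l(M)^2.$$

Put $D:=\det\Xi M\Omega$. Rotation invariance and the Cauchy–Binet formula give $\mathbb ED^2=(l!)^2e_l>0$, so $D\ne0$ almost surely. Appending a Gaussian row $x^{\mathsf T}$ to $\Xi$ and a Gaussian column $y$ to $\Omega$ multiplies the determinant by $x^{\mathsf T}S(M)y$. Hence

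$$\mathbb E\,D^2\|S(M)\|^2=((l+1)!)^2e_{l+1}.$$

By (6), $D^2\ge\frac12(l!)^2e_l$ with probability at least $2c$. By Markov's inequality, $D^2\|S(M)\|^2\le c^{-1}((l+1)!)^2e_{l+1}$ outside an event of probability at most $c$. Both assertions hold on the intersection. □

We call $\Psi=P_1/P_0$ *rational of degree at most $D$* if $P_1$ is a vector-valued polynomial and $P_0\ne0$ is a scalar polynomial, both of degree at most $D$.

**Lemma 2.2.** *Let $\Psi$ be a map between Euclidean spaces which is rational of degree at most $D$, and let $\Psi'$ be its Jacobian matrix. For $m\ge1$ and $a,b>0$,*

$$\mathbb P\big(\|\Psi(G)\|\le a,\ \eta_m(\Psi'(G))\ge b\big)\le c(m,D)\,(a/b)^m.$$

*Proof of Lemma 2.2.* Take independent Gaussian matrices $\Xi$, with $m$ rows, and $\mathbf G$, with $m+1$ columns. On the unit sphere of $\mathbb R^{m+1}$ consider $w(v):=\Xi\Psi(\mathbf Gv)\in\mathbb R^m$, wherever it is defined. A regular point of $w$ with $w(v)=y$ is a non-degenerate solution of

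$$\Xi P_1(\mathbf Gv)-P_0(\mathbf Gv)\,y=0,\qquad\|v\|^2=1.$$

By Bézout's theorem there are at most $2D^m$ such points. By the area formula, the integral of the absolute Jacobian determinant of $w$ over $\{\|w\|\le\lambda a\}$ is at most $c(m,D)(\lambda a)^m$.

For fixed $v$, the vector $\mathbf Gv$ and the restriction of $\mathbf G$ to $v^\perp$ are independent and standard Gaussian. Taking expectations, we obtain

$$\mathbb E\,I\{\|\Xi\Psi(G)\|\le\lambda a\}\,|\det\Xi\Psi'(G)\Omega|\le c(m,D)(\lambda a)^m,$$

with $\Omega$ an independent Gaussian matrix. Now fix a value of $G$ in the event of the lemma. For large $\lambda=\lambda(m)$, Lemma 2.1 and Chebyshev's inequality show that the conditional expectation of the integrand is at least $c(m)b^m$. The lemma follows. □

For $g\in H^{\otimes d}$ and independent standard normal vectors $G_1,\dots,G_d$, put

$$\Gamma(g):=\mathbb E\,e\{g(G_1,\dots,G_d)\}=\mathbb E\exp\{-\tfrac12\|g(\cdot,G_2,\dots,G_d)\|^2\}. \tag{9}$$

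**Lemma 2.3.** *If $k\ge1$ is an integer and $r\ge d\,2^{d-1}k$, then $\Gamma(g)\ll_k\eta_r(g)^{-k}$.*

*Proof of Lemma 2.3.* Assume $\eta_r(g)>0$. Put $m:=(d-1)k$ and fix $a,\lambda>0$. Probabilities refer to the standard normal distribution of $x=(x_2,\dots,x_d)$. We construct rational maps $\Psi_j$ with values in $H^{\otimes j}$, of degrees bounded in terms of $d$ and $k$, such that

$$\Psi_j(x)=g(\cdot,\dots,\cdot,x_{j+1},\dots,x_d)-\big(\text{a sum of at most }(2^{j-1}-1)m\text{ products}\big). \tag{10}$$

The factors of these products will be rational functions of $x$. We also arrange that, with $a_j:=(C\lambda)^{j-1}a$ and a constant $C=C(m)$,

$$\mathbb P(\|\Psi_j\|\le a_j)\ll_k\lambda^{-m}+\mathbb P(\|\Psi_{j+1}\|\le a_{j+1}),\qquad 1\le j<d. \tag{11}$$

Start with $\Psi_1:=g(\cdot,x_2,\dots,x_d)$. Given $\Psi_j$, let $M(x)$ be its derivative in $x_{j+1}$. This is a tensor in $H^{\otimes j}\otimes H$, which we treat as a matrix. By the product rule, $M$ differs from $g(\cdot,\dots,\cdot,x_{j+2},\dots,x_d)$ by at most $2(2^{j-1}-1)m$ products. Lemma 2.2, applied with the other variables fixed, gives

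$$\mathbb P(\|\Psi_j\|\le a_j)\ll_k\lambda^{-m}+\mathbb P(\eta_m(M)\le\lambda a_j).$$

If $M\equiv0$, take $\Psi_{j+1}:=M$. Otherwise let $l$ be the minimum of $m$ and the generic rank of $M$. For almost all $x$, the rank of $M(x)$ is at least $l$ and $\eta_l(M(x))=\eta_m(M(x))$. By Lemma 2.1 and Fubini's theorem we can fix non-random matrices $\Xi,\Omega$ such that $\det\Xi M\Omega\not\equiv0$ and

$$\mathbb P(\eta_m(M)\le\lambda a_j)\ll_k\mathbb P(\|S(M)\|\le C\lambda a_j).$$

Put $\Psi_{j+1}:=S(M)$. Then (11) holds. The matrix $M-S(M)$ is a sum of $l\le m$ products with rational factors, so (10) holds for $j+1$. By Cramer's rule the bound for the degree is multiplied by at most $2(m+1)$.

By (10), $\|\Psi_d\|\ge\eta_r(g)$ almost everywhere. Choose $\lambda$ so that $a_d=\eta_r(g)/2$. Then (11) gives

$$\mathbb P(\|\Psi_1\|\le a)\ll_k\lambda^{-m}\ll_k(a/\eta_r(g))^k.$$

This holds for every $a>0$. By (9), $\Gamma(g)=\int_0^\infty ae^{-a^2/2}\,\mathbb P(\|\Psi_1\|\le a)\,da$, and the lemma follows. □

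To prove Theorem 1.3, write $G=d^{-1/2}(G_1+\dots+G_d)$. By (8),

$$|\mathbb E\,e\{tF(G)\}|^{2^d}\le\Gamma\big((2/d)^{d/2}\,t\,g\big). \tag{12}$$

Now apply Lemma 2.3 with $2^dk$ in place of $k$. □

### 2.3 Multilinear forms in Lévy processes

Inequality (8) loses a power $2^{-d}$, so it cannot be iterated. The inequalities of this subsection lose no power.

Let $Z_1,\dots,Z_d$ be independent symmetric Lévy processes in $H$, with exponents $\psi_i\ge0$. Thus $\mathbb E\,e\{\langle y,Z_i(p)\rangle\}=\exp\{-p\psi_i(y)\}$. Let $g\in H^{\otimes d}$. For a fixed index $i$ write $\mathbf Z:=(Z_l)_{l\ne i}$, and let $g[\mathbf z]\in H$ be the vector obtained by inserting $\mathbf z$ in all arguments of $g$ except the $i$-th. For every $i$,

$$\Theta(p):=\mathbb E\,e\{g(Z_1(p),\dots,Z_d(p))\}=\mathbb E\exp\{-p\,\psi_i(g[\mathbf Z(p)])\}. \tag{13}$$

**Lemma 2.4.** *For $z_1,\dots,z_d\in H$ and $p_1,\dots,p_d\ge p$,*

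$$|\mathbb E\,e\{g(z_1+Z_1(p_1),\dots,z_d+Z_d(p_d))\}|\le\Theta(p).$$

*In particular, $\Theta$ is non-increasing.*

*Proof of Lemma 2.4.* By conditioning on the increments after time $p$, we may take all $p_i=p$. Integration over $Z_1$ gives a positive factor, multiplied by a factor of modulus one which contains all the dependence on $z_1$. Hence the modulus of the expectation does not decrease when $z_1$ is replaced by $0$. Repeat this for $z_2,\dots,z_d$. □

Fix $i$ and $0<q\le p/(2d)$. Write

$$\mathbf Z(p)=\mathbf Z(p-2dq)+U_1+\dots+U_{2d},$$

where the $U_a$ are the increments over consecutive intervals of length $q$. For $J\subset\{1,\dots,2d\}$ put $\mathbf Z_J:=\mathbf Z(p)-\sum_{a\in J}U_a$. Call an event *free* if it is determined by $\mathbf Z(p-2dq)$ and all but one of the $U_a$. Define a measure of total mass $\Theta(p)$ by

$$\nu(E):=\mathbb E\,I\{E\}\exp\{-p\,\psi_i(g[\mathbf Z(p)])\}.$$

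**Lemma 2.5.** *Every free event $E$ satisfies $\nu(E)\le\Theta(q)\,\mathbb P(E)$. If $W$ is a polynomial map of degree less than $2d$, then*

$$W(\mathbf Z(p))=\sum_{J\ne\emptyset}(-1)^{|J|+1}W(\mathbf Z_J), \tag{14}$$

*and for every seminorm $|\cdot|$ on its range and every $\lambda>0$,*

$$\nu\big(|W(\mathbf Z(p))|>\lambda\big)\le4^d\,\Theta(q)\sup_{p'\le p}\mathbb P\big(|W(\mathbf Z(p'))|>4^{-d}\lambda\big). \tag{15}$$

*Proof of Lemma 2.5.* Condition on the variables that determine $E$. Then $\mathbf Z(p)$ is a fixed shift of the remaining increment. Write the exponential as an expectation over $Z_i(p)$. By Lemma 2.4, its conditional mean is at most $\Theta(q)$. This proves the first claim.

Identity (14) says that a difference of order $2d$ annihilates $W$. It shows that the event in (15) is covered by the free events $\{|W(\mathbf Z_J)|>4^{-d}\lambda\}$ with $J\ne\emptyset$. Since $\mathbf Z_J$ has the law of $\mathbf Z(p-|J|q)$, we obtain (15). □

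### 2.4 Comparison with the Gaussian form

Until the end of the proof of Theorem 1.2 we scale $\mathbb T$ so that $\eta=1$. Then $\|f\|\ge1$. Set

$$K:=2^{d+2},\qquad\varepsilon:=(d\,2^{d+1})^{-1},\qquad\ell:=13\,d\,2^d,\qquad k:=\ell dK.$$

Then $\ell\ge3+6/\varepsilon$ and $r_d=d\,2^{d-1}kK$. By Lemma 2.3,

$$\Gamma(uf)\ll u^{-kK},\qquad u>0. \tag{16}$$

We shall split $N$ into $3d$ *groups*, and each group into $d$ *blocks*. Put $\alpha:=1/(3d^2)$. Fix a mixed sample $\zeta$ and a group with blocks $B_1,\dots,B_d$. Write $\zeta_B:=\sum_{j\in B}\zeta_j$, and let $\Pi_B$ be the projection onto $\bigoplus_{j\in B}H_j$. We use three kinds of exponents:

$$\psi_i^{\rm P}(y):=\sum_{j\in B_i}\mathbb E\big(1-\cos\langle y,\tilde\zeta_j\rangle\big),\qquad\psi_i^{\rm B}(y):=\|\Pi_{B_i}y\|^2,\qquad\psi^{\rm G}(y):=\alpha\|y\|^2.$$

They belong to a compound Poisson process, a Brownian motion on the block, and a Brownian motion on all of $H$. By Taylor's formula,

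$$0\le\psi_i^{\rm B}(y)-\psi_i^{\rm P}(y)\le\tfrac16|y|_i^3,\qquad\text{where}\quad|y|_i:=\Big(\sum_{j\in B_i}\mathbb E|\langle y,\tilde\zeta_j\rangle|^3\Big)^{1/3}. \tag{17}$$

*Model $0$* has the exponents $\psi_1^{\rm P},\dots,\psi_d^{\rm P}$. For $1\le i\le d$, model $i$ arises from model $i-1$ on replacing $\psi_i^{\rm P}$ by $\psi_i^{\rm B}$. Model $d+i$ arises from model $d+i-1$ on replacing $\psi_i^{\rm B}$ by $\psi^{\rm G}$. Let $\Theta_m(t,p)$ be the quantity (13) for $g=tf$ in model $m$.

**Lemma 2.6.** *Fix $i$. For $l\ne i$, let $Z_l$ have exponent $\psi_l^{\rm P}$ or $\psi_l^{\rm B}$, and let $p_l\le p\le1$. Then*

$$\mathbb E\,\big|f[(Z_l(p_l))_{l\ne i}]\big|_i^3\ll\beta\,p^{d-1}.$$

*Proof of Lemma 2.6.* Rosenthal's inequality for compound Poisson sums, or a direct computation in the Gaussian case, gives

$$\mathbb E|\langle y,Z_l(p_l)\rangle|^3\ll p^{3/2}\|\Pi_{B_l}y\|^3+p\,|y|_l^3\ll p\,\mathbb E|\langle y,\tilde\zeta_{B_l}\rangle|^3.$$

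The last step uses Jensen's inequality and the bound $\sum\mathbb E|Y_j|^3\le\mathbb E|\sum Y_j|^3$ for independent symmetric variables. Applying this in each argument $l\neq i$, we bound the expectation in the lemma by a constant times

$$p^{d-1}\sum_{j\in B_i}\mathbb E|f(\tilde\zeta_{B_1},\dots,\tilde\zeta_j,\dots,\tilde\zeta_{B_d})|^3,$$

with $\tilde\zeta_j$ in the $i$-th place. As in (8), this value of $f$ is an alternating sum of $\tau$ over $2^d$ samples, each distributed as $\zeta$. The part $\tau-\tau_j$ cancels in this sum. Now use (7). □

**Lemma 2.7.** *The groups and blocks can be chosen so that, for every group and every $i\le d$,*

$$\mathbb ES_i^2\ll\beta^{4/3},\qquad\text{where}\quad S_i:=(\psi_i^{\rm B}-\psi^{\rm G})\big(f[\mathbf Z(1)]\big)$$

*and $\mathbf Z=(Z_l)_{l\ne i}$ is taken from model $d+i$.*

*Proof of Lemma 2.7.* Give each $j\in N$ an independent label, uniformly distributed over the $3d^2$ blocks. Realize $Z_l(1)$ as $\sqrt{2\alpha}\,G_l$ for $l<i$, and as $\sqrt2\,\Pi_{B_l}G_l$ for $l>i$. Then $S_i=\sum_jw_j$, where

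$$w_j:=(I\{j\in B_i\}-\alpha)\,v_j,\qquad v_j:=\|\Pi_{\{j\}}f[\mathbf Z(1)]\|^2.$$

Since $f$ vanishes when two arguments lie in $H_j$, the variable $v_j$ does not depend on the label of $j$. Given the $G_l$, it is a statistic of order at most $2d-2$ in the labels. So the Hoeffding components of $w_j$ in the labels are indexed by sets $A\ni j$ with $|A|<2d$. Each such set is shared by fewer than $2d$ indices $j$, and orthogonality gives $\mathbb ES_i^2\le2d\sum_j\mathbb Ev_j^2$.

Given the labels, $v_j$ is a non-negative Gaussian polynomial with mean

$$\ll\sum_{A\ni j,\,|A|=d}\mathbb ET_A^2\le\mathbb E|D_j\mathbb T|^2.$$

Hence $\sum_j\mathbb Ev_j^2\ll\sum_j(\mathbb E|D_j\mathbb T|^3)^{4/3}\le\beta^{4/3}$. Sum over all groups and all $i$, and choose labels for which the conditional mean of the sum does not exceed its mean. □

We fix these blocks. They do not depend on the mixed sample.

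**Lemma 2.8.** *There is $c_1=c_1(d)>0$ such that, for $0\le m\le2d$, $t>0$ and $0<p\le1$,*

$$\Theta_m(t,p)\ll(t\,p^{d/2})^{-kK}\qquad\text{whenever}\quad\beta t^3p^d\le c_1.$$

*Proof of Lemma 2.8.* Put $u:=tp^{d/2}$ and $q:=p/(2d)$. We first show that, for $1\le m\le2d$,

$$\Theta_{m-1}(t,p)\le3\,\Theta_m(t,p)+C\beta t^3p^d\,\Theta_{m-1}(t,q). \tag{18}$$

Let $i$ be the place in which the two models differ, and put $Y:=tf[\mathbf Z(p)]$. We use (13) with this $i$.

Suppose $m\le d$. By (17), the event $\{p|Y|_i^3\le1\}$ contributes at most $3\Theta_m(t,p)$ to $\Theta_{m-1}(t,p)$. By (15), Markov's inequality and Lemma 2.6, its complement contributes at most the last term of (18).

Suppose $m>d$, and put $W(\mathbf z):=p\,(\psi_i^{\rm B}-\psi^{\rm G})(tf[\mathbf z])$. This polynomial has degree at most $2d-2$. The event $\{|W(\mathbf Z(p))|\le1\}$ contributes at most $3\Theta_m(t,p)$. By Brownian scaling, for $p'\le p$ the variable $W(\mathbf Z(p'))$ has the law of $\theta u^2S_i$, with some $0\le\theta\le1$. By Lemma 2.7,

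$$\mathbb P\big(|W(\mathbf Z(p'))|>4^{-d}\big)\ll u^3\,\mathbb E|S_i|^{3/2}\ll\beta u^3\le\beta t^3p^d.$$

So (15) again gives (18).

For $m=2d$ the lemma follows from (16), since $\Theta_{2d}(t,p)=\Gamma((2\alpha)^{d/2}uf)$. Suppose it holds for $m$. Fix $t$, and let $M$ be the supremum of $u^{kK}\Theta_{m-1}(t,p)$ over all $p\le1$ with $\beta t^3p^d\le c_1$. It is finite because $u\le t$. By (18),

$$M\le C'+Cc_1(2d)^{dkK/2}M,$$

with $C'=C'(d)$. If $c_1$ is small enough, this gives $M\le2C'$. The lemma follows by downward induction on $m$. □

### 2.5 Large frequencies

When $\beta t$ is a small constant, Lemma 2.8 only bounds $\Theta_0(t,1)$ by a small constant. We now recover a power of $t$, by gaining a small factor on each of many scales $p$.

**Lemma 2.9.** *There is $c_0=c_0(d)\in(0,1)$ such that, with $\rho:=c_0\|f\|^{-\varepsilon/3}$,*

$$\Theta_0(t,1)\ll t^{-K}\qquad\text{for}\quad0<t\le\rho^3/\beta.$$

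*Proof of Lemma 2.9.* We take $c_0\le\min\{c_1,1/(4d)\}$. The implied constants below do not depend on $c_0$. Fix $t\le\rho^3/\beta$ and write

$$\Theta(p):=\Theta_0(t,p),\qquad u:=tp^{d/2},\qquad M:=\sup_{0<p\le1}u^K\Theta(p)<\infty.$$

It suffices to show that $M\ll1$.

For $u\le1$ we have $u^K\Theta(p)\le1$. For $1\le u\le\rho^{-k}$, choose $p'\le p$ with $t(p')^{d/2}=u^{1/k}\le1/\rho$. Then $\beta t^3(p')^d\le\rho\le c_1$, and Lemmas 2.4 and 2.8 give $\Theta(p)\le\Theta(p')\ll u^{-K}$.

Now let $u>\rho^{-k}$, and put $a:=\rho u$. Then

$$a^2\ge u,\qquad\beta t^3p^d\le\rho a^2,\qquad\beta(t/a)^3p^d\le1/u\le\rho^k. \tag{19}$$

We shall prove that

$$\Theta(p)\ll e^{-u/2}+\rho\,\Theta\big(p/(2d)\big)+\rho^k\,\Theta(\rho^\ell p). \tag{20}$$

Use (13) with $i=1$, and put $Y:=tf[\mathbf Z(p)]$ and $R(\mathbf z):=p^{1/2}\,t\,\Pi_{B_1}f[\mathbf z]$. Consider the events

$$E_1:=\{p|Y|_1^3>a^2\},\qquad E_2:=\{\|R(\mathbf Z(p))\|\le a\}.$$

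Outside $E_1\cup E_2$, (17) gives $p\psi_1^{\rm P}(Y)\ge a^2/2$. This accounts for the first term of (20). By (15), Lemma 2.6 and (19), we have $\nu(E_1)\ll\rho\,\Theta(p/(2d))$, which is the second term.

For $E_2$ we use Lemma 2.5 with $q:=\rho^\ell p$. Put $p_*:=p-2dq\ge p/2$ and $R_*:=R(\mathbf Z(p_*))$. The signs in (14) add up to 1. Therefore $E_2$ is covered by the free events

$$\{\|R_*\|\le2a\}\qquad\text{and}\qquad\{\|R(\mathbf Z_J)-R_*\|>4^{-d}a\},\quad J\ne\emptyset. \tag{21}$$

To obtain (20), it remains to show that each of them has probability $\ll\rho^k$.

For the first event, Lemma 2.8 applies by (19), and

$$\mathbb P(\|R_*\|\le2a)\le e^4\,\mathbb E\exp\{-\|R_*\|^2/a^2\}\le e^4\,\Theta_1(t/a,p_*)\ll\rho^{kK}.$$

For the other events, multilinearity expresses $a^{-1}(R(\mathbf Z_J)-R_*)$ as a sum of fewer than $2^d$ terms, each distributed as some

$$V:=p^{1/2}(t/a)\,\Pi_{B_1}f\big(\cdot,Z_2(p_2),\dots,Z_d(p_d)\big),\qquad\max_l p_l\le p,\quad\min_l p_l\le2dq.$$

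Define $V^{\rm B}$ in the same way, with the exponents $\psi_l^{\rm B}$ in place of $\psi_l^{\rm P}$. Since $\|f\|\le\rho^{-3/\varepsilon}$ and $\ell\ge3+6/\varepsilon$,

$$\mathbb E\|V^{\rm B}\|^2\ll\|f\|^2\rho^{\ell-2}\le\rho.$$

Let $Z_1^{\rm B}$ have exponent $\psi_1^{\rm B}$. For $0\le s\le k$,

$$\mathbb E\exp\{-s\|V\|^2\}=\mathbb E\,e\big\{s^{1/2}(t/a)\,f\big(Z_1^{\rm B}(p),Z_2(p_2),\dots,Z_d(p_d)\big)\big\}.$$

Replace $\psi_l^{\rm P}$ by $\psi_l^{\rm B}$ for $l=2,\dots,d$ in turn, each time integrating over $Z_l$ first. By (17), Lemma 2.6 and (19),

$$\big|\mathbb E\exp\{-s\|V\|^2\}-\mathbb E\exp\{-s\|V^{\rm B}\|^2\}\big|\ll\beta(t/a)^3p^d\le\rho^k.$$

The binomial formula and the equivalence of Gaussian moments now give

$$\mathbb P(\|V\|>8^{-d})\ll\mathbb E\big(1-e^{-\|V\|^2}\big)^k\ll\mathbb E\|V^{\rm B}\|^{2k}+\rho^k\ll\rho^k.$$

This bounds the remaining events in (21) and proves (20).

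Multiply (20) by $u^K$. Replacing $p$ by $\rho^\ell p$ multiplies $u^K$ by $\rho^{\ell dK/2}=\rho^{k/2}$. Together with the ranges of $u$ treated first, we get

$$M\ll1+(\rho+\rho^{k/2})M.$$

Since $\rho\le c_0$, a small enough $c_0$ yields $M\ll1$. □

### 2.6 Proof of Theorems 1.2 and 1.1

*Proof of Theorem 1.2.* Take a mixed sample and a group with blocks $B_1,\dots,B_d$. Since $x\le e^{x-1}$,

$$0\le\mathbb E\,e\{\langle y,\tilde\zeta_{B_i}\rangle\}=\prod_{j\in B_i}|\mathbb E\,e\{\langle y,\zeta_j\rangle\}|^2\le\exp\{-\psi_i^{\rm P}(y)\}.$$

So replacing $\tilde\zeta_{B_i}$ by $Z_i(1)$, for $i=1,\dots,d$ in turn, can only increase $\mathbb E\,e\{tf(\tilde\zeta_{B_1},\dots,\tilde\zeta_{B_d})\}$. Put $t_*:=\rho^3/\beta$. By (8) and Lemma 2.9, for all $z\in H$ and $0<t\le t_*$,

$$|\mathbb E\,e\{t\tau(z+\zeta_{B_1}+\dots+\zeta_{B_d})\}|\le\Theta_0(t,1)^{2^{-d}}\ll\min\{1,t^{-4}\}. \tag{22}$$

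Now replace $\xi_1,\dots,\xi_n$ by $\gamma_1,\dots,\gamma_n$ one at a time. At step $j$ write $\tau(\zeta)=U+D$, where $D:=\tau_j(\zeta)$ is linear in $\zeta_j$ and $U$ does not depend on $\zeta_j$. Expand $e\{t(U+D)\}$ in powers of $D$. The terms up to order two have the same expectation for $\zeta_j=\xi_j$ and for $\zeta_j=\gamma_j$. Each of the two remainders is at most

$$t^3\sup_{0\le\theta\le1}|\mathbb E\,D^3e\{t(U+\theta D)\}|. \tag{23}$$

Every monomial of $D^3$ involves at most $3d-3$ of the vectors $\zeta_l$ with $l\ne j$. There are $3d-1$ groups $C$ that do not contain $j$. If $\mathbb E_C$ denotes integration over the group $C$, then the product of the operators $1-\mathbb E_C$ over these groups annihilates $D^3$.

Expanding this product, we write $D^3$ as a signed sum of fewer than $8^d$ variables. Each has $L^1$-norm at most $\mathbb E|D|^3$, and each is a function of the coordinates outside one of these groups. Condition on those coordinates and apply (22). By (7), the quantity (23) is $\ll t^3\min\{1,t^{-4}\}\,\mathbb E|D_j\mathbb T|^3$. Summation over $j$ gives

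$$|\mathbb E\,e\{t\mathbb T\}-\mathbb E\,e\{t\mathbb G\}|\ll\beta\,t^3\min\{1,t^{-4}\},\qquad0<t\le t_*. \tag{24}$$

The endpoint $t_*=c_0^3\|f\|^{-\varepsilon}/\beta$ is small when $\|f\|$ is large. We show that the density of $\mathbb G$ is then small by the same factor. The Carbery–Wright inequality states that $\mathbb P(|F|\le\lambda\,\mathbb E|F|)\le c\,m\,\lambda^{1/m}$ for every non-zero Gaussian polynomial $F$ of degree at most $m$. Applied to the squared norm in (9), with $m=2d$, it gives $\Gamma(g)\ll\|g\|^{-1/d}$. Take the geometric mean of this bound and of $\Gamma(tf)\ll\min\{1,t^{-K}\}$, and use (12). We obtain

$$|\mathbb E\,e\{t\mathbb G\}|\ll(t\|f\|)^{-\varepsilon}\min\{1,t^{-2}\},\qquad t>0.$$

By Fourier inversion, $\mathbb G$ has a density that is $\ll\|f\|^{-\varepsilon}\le1$. Esseen's smoothing inequality (Petrov (1995), Chapter 5) and (24) give

$$\delta\ll\int_0^{t_*}\beta t^2\min\{1,t^{-4}\}\,dt+\frac{\|f\|^{-\varepsilon}}{t_*}\ll\beta.$$

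Moreover $Q(\mathbb T,\lambda)\le Q(\mathbb G,\lambda)+2\delta\ll\lambda+\beta$. These are (4) and (5) for $\eta=1$. □

*Proof of Theorem 1.1.* Every statistic $S$ of order at most $d$ satisfies

$$\|S\|_3^2\ll\sum_A\|S_A\|_3^2. \tag{25}$$

Indeed, the inequalities of Burkholder and Minkowski give $\|\sum_jY_j\|_3^2\le c\sum_j\|Y_j\|_3^2$ for martingale differences $Y_j$. Apply this to each component of $S$, collecting its terms by their largest index, then by their second largest index, and so on.

With $S=D_j\mathbb T$ we get $\mathbb E|D_j\mathbb T|^3\ll b^d(\sum_{A\ni j}a_A^2)^{3/2}$. The functions $(l,x)\mapsto x\,I\{l=j\}$, $j\in N$, are orthonormal in $L^2(\mu)$, and $a$ is the coordinate array of $f$ with respect to them. By the remark on projections in Section 2.1, $\eta_r(f)=\eta_r(a)$. Theorem 1.2 now gives the result. □

## 3 Applications

### 3.1 Weighted and incomplete U-statistics

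The number $\eta$ has an additive lower bound. If the indices $j_1,\dots,j_d$ are fixed, a sum of $r$ products on $(N\times\mathcal X)^d$ restricts to a sum of $r$ products on $\mathcal X^d$. Therefore

$$\eta_r(f)^2\ge d!\sum_{|A|=d}\eta_r(T_A)^2. \tag{26}$$

**Corollary 3.1.** *Let the sample be i.i.d., and let $h$ be a symmetric, completely degenerate kernel of order $d$, with $\mathbb E|h|^3<\infty$ and $\eta_{r_d}(h)>0$. For arbitrary weights with $\sum w_A^2=1$, the statistic $\mathbb T=\sum_{|A|=d}w_A\,h(X_j:j\in A)$ satisfies*

$$\delta\ll\frac{\mathbb E|h|^3}{\eta_{r_d}(h)^3}\,\sum_{j=1}^n\Big(\sum_{A\ni j}w_A^2\Big)^{3/2}.$$

*Proof of Corollary 3.1.* Combine (4), (25) and (26). □

For a balanced design, in which $\sum_{A\ni j}w_A^2=d/n$ for all $j$, the last sum equals $d^{3/2}n^{-1/2}$. The limit law depends on the design and need not be normal, see Janson (1984). The approximation by $\mathbb G$ has the rate $n^{-1/2}$ uniformly over all balanced designs.

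### 3.2 Asymptotically normal statistics

If the highest component is close to normal, the rank condition can be dropped. In this subsection $\mathbb T$ has order at most $d$, with $d\ge2$, and $\operatorname{var}\mathbb T_d=1$. Let $\mathbb G_d$ be the Gaussian counterpart of $\mathbb T_d$, and put $\kappa:=\mathbb E\mathbb G_d^4-3\ge0$. We write $\Phi$ for the standard normal distribution function and $\mathrm{He}_l$ for the monic Hermite polynomials.

**Corollary 3.2.** *There is $\varepsilon_0=\varepsilon_0(d)>0$ such that, if $\sup_x|\mathbb P(\mathbb T_d\le x)-\Phi(x)|\le\varepsilon_0$, then*

$$\delta\ll\beta\qquad\text{and}\qquad Q(\mathbb T,\lambda)\ll\max\{\lambda,\beta\}\quad\text{for all }\lambda\ge0.$$

**Corollary 3.3.** *Suppose that $\mathbb T=\mathbb T_d$. For every integer $m\ge1$,*

$$\sup_x\Big|\mathbb P(\mathbb T\le x)-\int_{-\infty}^x\Big(1+\sum_{l=3}^{4m-1}\frac{\mathbb E\,\mathrm{He}_l(\mathbb G)}{l!}\,\mathrm{He}_l(y)\Big)\,d\Phi(y)\Big|\ll_m\beta+\kappa^{(m+1)/2}.$$

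Thus, if $\kappa$ is at most some fixed positive power of $\beta$, finitely many Edgeworth terms reach the accuracy $\beta$. No Cramér condition is needed. Both corollaries rest on the following lemma.

**Lemma 3.4.** *There is $c_2=c_2(d)>0$ such that $\kappa\le c_2$ implies $\eta_{r_d}(f)\ge c_2$.*

*Proof of Lemma 3.4.* Otherwise there is a sequence of kernels along which $\kappa\to0$ and $\eta_{r_d}(f)\to0$. We use two facts about a fixed Wiener chaos (Nourdin and Peccati (2012), Theorems 5.2.7 and 6.2.3). First, for fixed variance, convergence to a normal law is equivalent to the fourth cumulant tending to zero, and also to all non-trivial contractions of the kernel tending to zero. Second, uncorrelated variables that converge separately to normal laws converge jointly to independent normal variables.

Put $m:=2r_d+1$. Take independent isonormal processes $G_{i,l}$ on $L^2(\mu)$, for $i\le d$ and $l\le m$, and form the array

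$$V:=\big(f(G_{1,l_1},\dots,G_{d,l_d})\big)_{l_1,\dots,l_d\le m}.$$

Its entries are uncorrelated elements of the $d$-th chaos, with variance $d!$. The norms of their contractions are bounded by constant multiples of those of $f$, which tend to zero. So $V$ converges in law to an array of independent non-degenerate normal variables.

Let $\mathcal Z$ be the set of arrays of this size that are sums of $r_d$ products. The map $f\mapsto V$ takes products to products, so

$$\mathbb E\operatorname{dist}(V,\mathcal Z)^2\le m^d\,\eta_{r_d}(f)^2\to0.$$

But $\mathcal Z$ is a finite union of polynomial images of spaces of dimension at most $2r_dm^{d-1}<m^d$. It therefore lies in a proper algebraic subset, which is closed and has Lebesgue measure zero. This is a contradiction. □

*Proof of Corollary 3.2.* We may assume $\beta\le\varepsilon_0$, since otherwise both bounds are trivial. For $0\le\theta\le1$, the statistic $\sum_l\theta^l\mathbb T_l$ is an average of conditional expectations of $\mathbb T$ given subsamples. The component $\mathbb T_d$ is a fixed linear combination of these statistics for $\theta=0,1/d,\dots,1$. Hence $\sum_j\mathbb E|D_j\mathbb T_d|^3\ll\beta$.

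Apply the replacement argument of Section 2.6 to $\mathbb T_d$, bounding (23) simply by $t^3\,\mathbb E|D|^3$. This gives

$$|\mathbb E\,e\{t\mathbb T_d\}-\mathbb E\,e\{t\mathbb G_d\}|\ll\varepsilon_0|t|^3.$$

So along any sequence with $\varepsilon_0\to0$, the law of $\mathbb G_d$ tends to $\Phi$ and $\kappa\to0$. For small enough $\varepsilon_0$ we thus have $\kappa\le c_2$. Now apply Lemma 3.4 and Theorem 1.2. □

*Proof of Corollary 3.3.* Mansanarez, Poly and Swan (2025), Theorem 1.2, show that the total variation distance between the law of $\mathbb G$ and the signed measure in the corollary is $\ll_m\kappa^{(m+1)/2}$. They state the bound in terms of the variance of the carré du champ, which is $\ll\kappa$. If $\kappa\le c_2$, we add to this the bound $\delta\ll\beta$ from Lemma 3.4 and Theorem 1.2. If $\kappa>c_2$ the claim is trivial, since the coefficients of the expansion are bounded in terms of $d$ and $m$. □

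### 3.3 Two examples

First let $\mathbb T$ be $m^{-1/2}$ times a sum of $m$ products of $d\ge2$ independent random signs, with no sign used twice. Then $\beta=d\,m^{-1/2}$. Since $\kappa\to0$ as $m\to\infty$, Lemma 3.4 gives $\eta\ge c_2$ for large $m$. The statistic $\mathbb T$ has an atom of order $m^{-1/2}$, while $\mathbb G$ has none. So the orders of (4) and (5) are attained.

Next let $d$ be even, and write $x^d=\sum_lb_l\mathrm{He}_l(x)$. Let $X_1,\dots,X_n$ be standard normal, and let $X_0$ be an additional random sign. For $0<\theta<1$ put

$$\mathbb T:=\theta X_0+\sum_{l=0}^db_l\,l!\,n^{-l/2}\sum_{A\subset N,\ |A|=l}\ \prod_{j\in A}X_j.$$

As $n\to\infty$, we have $\beta\to\theta^3$ and $\|f\|\to d!$. Let $Z,Z'$ be standard normal, with $X_0,Z,Z'$ independent. Then $\mathbb T$ converges in law to $Z^d+\theta X_0\ge-\theta$, and $\mathbb G$ converges in law to $Z^d+\theta Z'$. Comparing the distribution functions at $-2\theta$, we find

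$$\liminf_{n\to\infty}\delta\ge\mathbb P(|Z|\le\theta^{1/d})\,\mathbb P(Z'<-3)\ge c\,\theta^{1/d}.$$

Thus $\delta$ can be as large as $c\,\beta^{1/(3d)}$ while $\|f\|$ stays bounded away from zero. In particular, $\eta$ cannot be replaced by $\|f\|$ in (4).
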